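# Locating a nearest matrix with a triple eigenvalue by means of second order pseudospectra

Claude

*Autonomous unpublished manuscript*

**Abstract** Alam and Bora showed that the two-norm distance from a matrix to the matrices with a double eigenvalue is the level at which two components of its pseudospectrum first coalesce. Mengi conjectured an analogue for every algebraic multiplicity $r$, in terms of higher order pseudospectra. We prove, for every complex matrix, that a nearest matrix with a triple eigenvalue $\lambda_*$ is also a nearest matrix having $\lambda_*$ as an eigenvalue of multiplicity at least two. For all matrices outside a set of measure zero this yields two exact descriptions of the distance to a triple eigenvalue. It is the lowest positive stationary value of Malyshev's singular value function with nonzero coupling parameter. It is also the first level at which the second order pseudospectrum is pinched at a point of the ordinary pseudospectrum. The two parts that meet can belong to a single component, so the conjecture for $r=3$ must be read locally. For every $r\ge4$ even the local version is false.

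**Mathematics Subject Classification** 15A18 · 15A60 · 65F35 · 30C15

## 1 Introduction

Wilkinson [15] related the sensitivity of the eigenvalues of $A\in\mathbb C^{n\times n}$ to the distance from $A$ to the matrices with a multiple eigenvalue. More generally, let

$$W_r(A,\lambda)=\min\{\|E\|:\lambda\text{ is an eigenvalue of }A+E\text{ of multiplicity at least }r\},\qquad W_r(A)=\min_{\lambda\in\mathbb C}W_r(A,\lambda).$$

The open set $\Lambda_{\epsilon,r}(A)=\{\lambda:W_r(A,\lambda)<\epsilon\}$ is the *pseudospectrum of order $r$*. For $r=1$ it is the ordinary pseudospectrum $\Lambda_\epsilon(A)$, and $W_1(A,\lambda)=\sigma_n(A-\lambda I)$.

The case $r=2$ is well understood; see the survey [12]. Malyshev [10] proved that

$$W_2(A,\lambda)=\max_{\gamma\ge0}f(\lambda,\gamma),\qquad f(\lambda,\gamma)=\sigma_{2n-1}(\mathcal A(A,\lambda,\gamma)),\qquad \mathcal A(A,\lambda,\gamma)=\begin{bmatrix}A-\lambda I&\gamma I\\0&A-\lambda I\end{bmatrix}.\tag{1.1}$$

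Alam and Bora [1] proved that, when $A$ has simple eigenvalues, $W_2(A)$ is the smallest $\epsilon$ for which two components of $\Lambda_\epsilon(A)$ coalesce. Alam, Bora, Byers and Overton [2] identified the points of coalescence as the lowest generalized saddle points of $\sigma_n(A-\lambda I)$.

Less is known for $r\ge3$. Ikramov and Nazari [6], Lippert [8] and Mengi [11] extended (1.1) to larger block matrices. Their expressions are lower bounds, shown to be exact under assumptions on the optimizer. Counting eigenvalues in the components of $\Lambda_\epsilon(A)$ gives another lower bound [4], and local methods are available for the Frobenius norm [7, 9]. On numerical evidence, Mengi [11, Sect. 4.1] conjectured that for $\epsilon=W_3(A)$ two components of $\Lambda_\epsilon(A)$ or of $\Lambda_{\epsilon,2}(A)$ coalesce at the triple eigenvalue of a nearest matrix. For general $r$ he expected the same of one of the sets $\Lambda_{\epsilon,j}(A)$ with $j<r$.

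Such a statement requires that, at the optimal point, multiplicity $r$ cost no more than multiplicity $r-1$. Our main result is that this holds for $r=3$ and every $A$:

$$W_2(A,\lambda_*)=W_3(A)\quad\text{whenever }\lambda_*\text{ is a global minimizer of }W_3(A,\cdot).\tag{1.2}$$

The proof rests on a theorem, in the spirit of the Grace–Walsh–Szegő theorem, about families of polynomials without triple roots (Theorem 2.9).

Section 2 establishes (1.2) and the resulting singular value characterization, summarized in Theorem 2.8. Section 3 proves the analogue of the Alam–Bora theorem for triple eigenvalues, for all $A$ outside a set of measure zero (Corollary 3.5). Section 4 shows that the coalescence can be that of a component with itself, and that the analogue of (1.2) fails by an arbitrarily large factor for every $r\ge4$.

Throughout, $n\ge3$, $\|\cdot\|$ is the two-norm, $\sigma_j$ is the $j$th largest singular value and $\chi_B(z)=\det(zI-B)$. *Double* and *triple* mean of algebraic multiplicity at least two and at least three. Unless another function is named, a *minimizer* is a global minimizer of $W_3(A,\cdot)$.

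## 2 A singular value characterization for $W_3(A)$

### 2.1 Two ways to create a triple eigenvalue

We use Parrott's theorem [13] in the following form. If $E$ is prescribed on one subspace and $E^*$ on another, consistently, then some completion $E$ has norm equal to the larger of the norms of the two prescribed parts. In particular

$$W_2(A,\lambda)\le\max\{\|(A-\lambda I)v\|,\ \|y^*(A-\lambda I)\|\}\quad\text{for orthonormal }v,y,\tag{2.1}$$

since an eigenvalue with orthogonal right and left eigenvectors is double.

**Theorem 2.1** *Let $V\in\mathbb C^{n\times2}$ have orthonormal columns, let $\Gamma\in\mathbb C^{2\times2}$ be nilpotent, and let $y$ be a unit vector with $y^*V=0$. If $\|AV-V\Gamma\|<\epsilon$ and $\|y^*A\|\le\epsilon$, then $W_3(A)<\epsilon$.*

*Proof* We first find pairs $(\lambda,y')$ arbitrarily close to $(0,y)$ with $\|y'\|=1$ and $\|y'^*(A-\lambda I)\|<\epsilon$. If $A$ is singular we may take $\lambda=0$, because a local minimizer of a Rayleigh quotient is global. Otherwise $y^*A(A-\lambda I)^{-1}$ is a nonconstant holomorphic function of $\lambda$. Its norm therefore exceeds one at points arbitrarily close to $0$, and we normalize it to obtain $y'^*$.

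Choose $V'$ close to $V$ with orthonormal columns and $y'^*V'=0$. Parrott's theorem gives $E$ with $\|E\|<\epsilon$, $(A+E-\lambda I)V'=V'\Gamma$ and $y'^*(A+E-\lambda I)=0$. Then $\lambda$ is a triple eigenvalue of $A+E$. □

**Theorem 2.2** *Let $m\ge3$. Give $z$ the weight $1$, and give $\xi_j$ and $\bar\xi_j$ the weight $m-j$ for $j=0,1,2$. Suppose that a polynomial in these variables has the form*

$$p=cz^m+c_0\xi_0+c_1\xi_1z+c_2\xi_2z^2+(\text{terms of weight greater than }m),\qquad cc_0c_1c_2\ne0 .$$

*For each $k\in\{0,1,2\}$ there is a curve $\xi_j(s)=s^{m-j}(\alpha_j+O(s))$, $s\downarrow0$, with $\alpha_k>0$, along which $p$ has a triple root in $z$.*

*Proof* Substitute $z=s\zeta$ and $\xi_j=s^{m-j}\alpha_j$, divide by $s^m$, and require a triple root at a fixed point $\zeta=\omega\ne0$. At $s=0$ this is a nonsingular linear system for the $\alpha_j$, with solution

$$c_0\alpha_0=-c\tbinom{m-1}2\omega^m,\qquad c_1\alpha_1=cm(m-2)\omega^{m-1},\qquad c_2\alpha_2=-c\tbinom m2\omega^{m-2}.$$

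Choose $\omega$ so that $\alpha_k>0$ and apply the implicit function theorem. □

### 2.2 Reduction to a double eigenvalue

The absence of triple roots passes from the characteristic polynomials of a ball of matrices to certain linear combinations of them. We state this now and derive it in Sect. 2.4.

**Theorem 2.3** *Suppose that $W_3(A)\ge1$, that $\|E_1\|,\|E_2\|<1$, and that $\operatorname{rank}(E_1-E_2)\le2$. If $\tau\in\mathbb C$ satisfies $\tau\det(I-E_1^*E_2)>0$, then $\chi_{A+E_1}+\tau\chi_{A+E_2}$ has no triple root.*

Equip $\mathbb C^n\oplus\mathbb C^n$ with the indefinite form $\|x\|^2-\|y\|^2$, and let $\operatorname{gr}E=\{(x,Ex):x\in\mathbb C^n\}$. A nonnegative subspace has dimension at most $n$. The nonnegative subspaces of dimension $n$ are the graphs with $\|E\|\le1$, and the positive ones are those with $\|E\|<1$.

**Theorem 2.4** *For every $A$ and every minimizer $\lambda_*$ we have $W_2(A,\lambda_*)=W_3(A)$.*

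*Proof* The case $W_3(A)=0$ is trivial, so normalize to $W_3(A)=1$ and $\lambda_*=0$. Let $\|E_*\|=1$, with $0$ an eigenvalue of $A+E_*$ of multiplicity $m\ge3$.

Suppose that $W_2(A,0)<1$. Then $\|AV-V\Gamma_0\|<1$ for some $V$ with two orthonormal columns and some nilpotent $\Gamma_0$, which we may take to be nonzero. Let $\pi$ range over a small closed ball $\Pi$ about $0$ in the space of polynomials of degree at most one. Since $\Gamma_0$ is similar to a companion matrix, it extends to a continuous family $\Gamma_\pi$ with $\chi_{\Gamma_\pi}=z^2+\pi$. The planes

$$G_\pi=\{(V\xi,\,(V\Gamma_\pi-AV)\xi):\xi\in\mathbb C^2\}$$

are positive when $\Pi$ is small. For small $\eta\ge0$ put $E_\eta=(1-\eta)E_*$, and define $E_{\pi,\eta}$ by

$$\operatorname{gr}E_{\pi,\eta}=G_\pi\oplus\big(G_\pi^\perp\cap\operatorname{gr}E_\eta\big),$$

where $\perp$ refers to the indefinite form. The right side is nonnegative and has dimension at least $n$, hence exactly $n$. So $E_{\pi,\eta}$ is well defined and continuous in $(\pi,\eta)$. It has norm at most one, and less than one if $\eta>0$. Moreover

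$$\operatorname{rank}(E_{\pi,\eta}-E_\eta)\le2,\qquad (A+E_{\pi,\eta})V=V\Gamma_\pi,\qquad \chi_{A+E_{\pi,\eta}}=(z^2+\pi)\,g_{\pi,\eta}$$

for a monic polynomial $g_{\pi,\eta}$.

If $g_{0,0}(0)=0$, then $A+E_{0,0}$ has a unit left null vector $y$ with $y^*V=0$. Theorem 2.1 would then give $W_3(A)<1$. So $g_{0,0}(0)\ne0$. After shrinking $\Pi$, the functions $R_{\pi,\eta}=\chi_{A+E_\eta}/g_{\pi,\eta}$ are holomorphic on a fixed disc about $0$, and $R_{\pi,0}$ vanishes at $0$ to order exactly $m$.

Let $|\tau|=t>0$. For a root $\zeta$ of $R_{\pi,\eta}''(\zeta)=-2\tau$ put

$$\tilde\pi(z)=\zeta^2-2\zeta z-\tau^{-1}\big(R_{\pi,\eta}(\zeta)+R'_{\pi,\eta}(\zeta)(z-\zeta)\big).$$

Then $R_{\pi,\eta}+\tau(z^2+\tilde\pi)$ has a triple zero at $\zeta$.

For $\eta=0$ and small $t$ there are $m-2$ roots $\zeta$ near $0$, all simple. They satisfy $\zeta=O(t^{1/(m-2)})$, $R'_{\pi,0}(\zeta)=O(t\zeta)$ and $R_{\pi,0}(\zeta)=O(t\zeta^2)$, uniformly in $\pi$ and $\tau$. Fix $t$ so small that $\tilde\pi$ always lies in $\frac12\Pi$. By compactness and Rouché's theorem we can then fix $\eta>0$ so that these roots stay simple and $\tilde\pi$ stays in $\Pi$.

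Now determine $\tau=\tau(\pi)$ by $|\tau|=t$ and $\tau\det(I-E_\eta^*E_{\pi,\eta})>0$. As $\Pi$ is simply connected, a root $\zeta$ can be chosen continuously in $\pi$. By Brouwer's theorem the map $\pi\mapsto\tilde\pi$ has a fixed point. There $\chi_{A+E_\eta}+\tau\chi_{A+E_{\pi,\eta}}$ has a triple root, contrary to Theorem 2.3. □

### 2.3 Construction of an optimal perturbation

Write $T=A-\lambda I$ and $\sigma=f(\lambda,\gamma)$. A *singular pair* at $(\lambda,\gamma)$ consists of unit vectors $u=(u_1,u_2)$ and $v=(v_1,v_2)$ in $\mathbb C^{2n}$ with

$$Tv_1+\gamma v_2=\sigma u_1,\qquad Tv_2=\sigma u_2,\qquad u_1^*T=\sigma v_1^*,\qquad \gamma u_1^*+u_2^*T=\sigma v_2^*.\tag{2.2}$$

If $\gamma,\sigma>0$, these equations force $v_2\ne0$ and $u_1\ne0$. We put $U=[u_1\ u_2]$ and $V=[v_1\ v_2]$.

**Definition 2.5** A singular pair is *balanced* if $u_1^*v_2=0$. It is *stationary* if in addition $u_1^*v_1+u_2^*v_2=0$. A point $(\lambda,\gamma)$ with $\gamma\ge0$ is *stationary* if it has a stationary pair.

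Where the singular value is positive and simple, a point is stationary exactly when $\nabla f=0$.

The perturbation in the next theorem is that of Malyshev [10], who adapted it from Qiu et al. [14]. Here $V^+$ is the Moore–Penrose inverse.

**Theorem 2.6** *Consider a balanced pair at $(\lambda,\gamma)$ with $\gamma,\sigma>0$. Then $U$ and $V$ have rank two and $\mu:=u_1^*v_1=u_2^*v_2$. The matrix $B=A-\sigma UV^+$ is at distance $\sigma$ from $A$ and has $\lambda$ as a double eigenvalue. Furthermore:*

(i) *if $\mu=0$, then $\lambda$ is a triple eigenvalue of $B$;*

(ii) *if $\mu\ne0$, then $W_2(A,\cdot)<\sigma$ on the open disc with center $\lambda+\sigma\bar\mu$ and radius $\sigma|\mu|$.*

*Proof* Multiplying the first two equations of (2.2) by $u_1^*$ gives, for any singular pair,

$$\gamma u_1^*v_2=\sigma(\|u_1\|^2-\|v_1\|^2),\qquad v_1^*v_2=u_1^*u_2.\tag{2.3}$$

For a balanced pair this yields $U^*U=V^*V$. Hence $UV^+$ is a partial isometry with $UV^+V=U$ and $U^*UV^+=V^*$. So $N=B-\lambda I$ satisfies

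$$Nv_1=-\gamma v_2,\qquad Nv_2=0,\qquad u_1^*N=0,\qquad u_2^*N=-\gamma u_1^*.\tag{2.4}$$

Thus $U$ and $V$ have rank two and $\lambda$ is double. Evaluating $u_2^*Nv_1$ in two ways gives $u_1^*v_1=u_2^*v_2$. If $\mu=0$, the left null vector $u_1$ annihilates the invariant subspace $\operatorname{Range}V$, which proves (i).

For (ii) let $x=v_2/\|v_2\|$. Then

$$\|(T-tI)x\|^2=\sigma^2-2\sigma\operatorname{Re}(t\mu)/\|v_2\|^2+|t|^2 .$$

This is less than $\sigma^2$ when $|t|^2<2\sigma\operatorname{Re}(t\mu)$. The same holds for $\|y^*(T-tI)\|^2$ with $y=u_1/\|u_1\|$. Now apply (2.1). □

**Theorem 2.7** *Suppose that $\sigma_n(T)<\sigma:=W_2(A,\lambda)$. Then:*

(i) *$\sigma_{n-1}(T)>\sigma$;*

(ii) *$f(\lambda,\cdot)$ has a unique maximizer $\gamma$, this maximizer is positive, and the balanced pairs at $(\lambda,\gamma)$ form a nonempty connected set;*

(iii) *if $W_3(A,\lambda)=\sigma$, then $(\lambda,\gamma)$ is stationary.*

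*Proof* (i) Let $x_{n-1},x_n$ be the last two right singular vectors of $T$. Choose a unit vector $y$ with $\|y^*T\|<\sigma$ and $y^*x_{n-1}\ne0$, and a unit vector $x\perp y$ in the span of $x_{n-1},x_n$. If $\sigma_{n-1}(T)\le\sigma$, then $\|Tx\|<\sigma$, contrary to (2.1).

(ii) Fix $E$ of norm $\sigma$ such that $N=T+E$ has a double eigenvalue at $0$. By (i) this eigenvalue has a single Jordan block. Let $\gamma$ be any maximizer. It is positive because $f(\lambda,0)=\sigma_n(T)$.

The kernel of $\mathcal A(A+E,\lambda,\gamma)$ has dimension two. It therefore contains a unit vector $v$ orthogonal to the last right singular vector of $\mathcal A=\mathcal A(A,\lambda,\gamma)$. Then

$$\sigma\le\|\mathcal Av\|=\|(I_2\otimes E)v\|\le\sigma .$$

So $v$ belongs to a singular pair with $(I_2\otimes E)v=-\sigma u$ and $u^*(I_2\otimes E)=-\sigma v^*$. Consequently (2.4) holds for the present $N$. The pair is balanced, since $\gamma u_1^*v_2=-u_1^*Nv_1=0$.

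By (2.2), $(\sigma^2I-TT^*)(\sigma^2I-T^*T)v_2=\sigma^2\gamma^2v_2$. As $v_2$ spans the kernel of $N$, this determines $\gamma$. By (2.3), the balanced pairs correspond to the unit vectors of the singular subspace on which a Hermitian form vanishes. Such a set is connected.

(iii) Choose $E$ so that the Jordan block has size at least three. Then $v_1\in\ker N^2\subset\operatorname{Range}N$, so $\mu=u_1^*v_1=0$. □

The results of this section combine as follows. Define

$$\beta(A)=\inf\{f(\lambda,\gamma):(\lambda,\gamma)\text{ is stationary},\ \gamma>0,\ f(\lambda,\gamma)>0\}.$$

**Theorem 2.8** *Let $\epsilon=W_3(A)>0$ and let $\lambda_*$ be a minimizer. Then:*

(i) *there is a stationary point $(\lambda_*,\gamma_*)$ with $f(\lambda_*,\gamma_*)=\epsilon$;*

(ii) *$W_3(A)\le\beta(A)$;*

(iii) *if $\sigma_n(A-\lambda_*I)<\epsilon$, then $\gamma_*>0$ and $W_3(A)=\beta(A)$. In this case every stationary pair at $(\lambda_*,\gamma_*)$ gives a nearest matrix $A-\epsilon UV^+$ with a triple eigenvalue.*

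*Proof* Part (ii) is Theorem 2.6(i). If $\sigma_n(A-\lambda_*I)<\epsilon$, then (i) and (iii) follow from Theorems 2.4, 2.6 and 2.7.

It remains to prove (i) when $T=A-\lambda_*I$ has $\sigma_n(T)=\epsilon$. Let $N=T+E$ have a triple eigenvalue at $0$, with $\|E\|=\epsilon$. Each unit vector $x\in\ker N$ is a right singular vector of both $T$ and $E$ for the singular value $\epsilon$. Hence $y=Tx/\epsilon$ satisfies $y^*N=0$. If $y^*x=0$ for some such $x$, then $u=(y,0)$, $v=(x,0)$ is a stationary pair at $(\lambda_*,0)$.

Otherwise $\ker N\cap\operatorname{Range}N=\{0\}$, so $\dim\ker N\ge3$. The numbers $x^*Tx$, for unit $x\in\ker N$, then form a compact convex set that omits $0$. For a suitable small $t$ we get $\|(T-tI)x\|<\epsilon$ for all these $x$. Thus $\sigma_{n-2}(T-tI)<\epsilon$, contrary to $W_3(A)=\epsilon$. □

### 2.4 The derivation of Theorem 2.3

We use the classical Plücker–Klein description of $2\times2$ matrices. Write points of $\mathbb C^6$ as $x=(x_0,K,d)$ with $K\in\mathbb C^{2\times2}$, and put $x(K)=(1,K,\det K)$. Define a symmetric bilinear form and a conjugation by

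$$\langle x,x'\rangle=x_0d'+x_0'd-\operatorname{tr}(K\operatorname{adj}K'),\qquad \bar x=(\bar d,\ (\operatorname{adj}K)^*,\ \bar x_0).$$

Real and imaginary parts of vectors refer to this conjugation. We have

$$\langle x,x\rangle=2(x_0d-\det K),\qquad\langle x,\bar x\rangle=|x_0|^2+|d|^2-\|K\|_F^2,$$

so the form has signature $(2,4)$ on real vectors.

For real $a,b$, the vector $x=a+ib$ satisfies $\langle x,\bar x\rangle>|\langle x,x\rangle|$ exactly when $a,b$ span a positive definite plane. Since $\|K\|_F^2\ge2|\det K|$, this inequality excludes $|x_0|=|d|$. The set it defines is therefore the disjoint union of the open cone

$$\mathcal H=\{x:\langle x,\bar x\rangle>|\langle x,x\rangle|,\ |x_0|>|d|\}$$

and its conjugate.

Nonzero points of the closure $\operatorname{cl}\mathcal H$ have $x_0\ne0$, and those with $x_0=1$ form a compact set. From $\langle x(K),\overline{x(K)}\rangle=\det(I-K^*K)$ we see that $x(K)\in\mathcal H$ when $\|K\|<1$. We also see that a point of $\operatorname{cl}\mathcal H$ with $\langle x,x\rangle=0$ is a multiple of some $x(K)$ with $\|K\|\le1$.

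**Theorem 2.9** *Let $F(z;x)=x_0z^n+\cdots$ be a polynomial in $z$ whose coefficients are linear in $x\in\mathbb C^6$. If $F(\cdot\,;x(K))$ has no triple root for $\|K\|<1$, then $F(\cdot\,;x)$ has no triple root for $x\in\mathcal H$.*

*Proof* Call $x$ *triple* if $F(\cdot\,;x)$ has a triple root, and suppose that $x^\circ\in\mathcal H$ is triple. Let $S_tx=(x_0,tK,t^2d)$. Replace $F(z;x)$ by $F(z;S_tx)$ and $x^\circ$ by $S_t^{-1}x^\circ$, with $t<1$ close to $1$. Then no $x(K)$ with $\|K\|\le1$ is triple.

*Step 1: general position.* Add to $F$ a small term $\phi_0(x)+z\phi_1(x)$, where $\phi_0,\phi_1$ are linear functionals vanishing at $x^\circ$. This preserves the properties above. We can choose the term so that, for all $\lambda\in\mathbb C$ and $0<t\le1$:

(a) the functionals $F(\lambda;\cdot)$ and $\partial_zF(\lambda;\cdot)$ are linearly independent;

(b) $F(\lambda;S_t\,\cdot)$ is not a complex multiple of a real functional.

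Indeed, fix $\lambda$ and $t$. The pair in (a) ranges over an affine space of complex dimension $10$, while dependent pairs form a variety of dimension $7$. The functional in (b) ranges over an affine hyperplane of real dimension $10$. Its members $e^{i\theta}\ell$ with $\ell$ real form a set of dimension at most $1+5$. So for fixed $(\lambda,t)$ the bad choices have real codimension at least four, and $(\lambda,t)$ supplies only three real parameters.

*Step 2: first contact.* Let $t_0$ be the least $t\ge0$ such that $S_tx$ is triple for some $x\in\operatorname{cl}\mathcal H$ with $x_0=1$. Then $0<t_0\le1$. Replace $F(z;x)$ by $F(z;S_{t_0}x)$. Since $\mathcal H$ is open and $t_0$ is minimal, no point of $\mathcal H$ is now triple. Some nonzero $x_*\in\partial\mathcal H$ is triple, and we shift its triple root to $z=0$.

No nonzero triple point of $\operatorname{cl}\mathcal H$ has $\langle x,x\rangle=0$. We may therefore scale $x_*=a+ib$ so that $\langle x_*,x_*\rangle=\langle x_*,\bar x_*\rangle=1$, that is,

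$$\langle a,a\rangle=1,\qquad\langle a,b\rangle=\langle b,b\rangle=0 .$$

The real space $a^\perp$ has signature $(1,4)$. The set $\mathcal C_a=\{g\text{ real}:a+ig\in\mathcal H\}$ is the sum of $\mathbb Ra$ and one of the two convex cones of positive vectors in $a^\perp$. It varies continuously with $a$, so $b\in\operatorname{cl}\mathcal C_a$.

Call $\delta\in\mathbb C^6$ *inward* if $\operatorname{Im}\delta\in\mathcal C_a$. Let $\delta$ be inward, and let $e=e(s)\to0$ be real with $\langle e,b\rangle=0$. We claim that

$$x_*+e+s\delta+o(s)\in\mathcal H\qquad\text{for small }s>0.\tag{2.5}$$

If $b=0$, the real part tends to $a$ and the imaginary part is $s(\operatorname{Im}\delta+o(1))$, so this is clear. If $b\neq0$, the Gram matrix of the real and imaginary parts has diagonal entries $1+o(1)$ and $2s\langle b,\operatorname{Im}\delta\rangle+o(s)$, and off-diagonal entries $O(s)$. It is positive definite because $\langle b,\operatorname{Im}\delta\rangle>0$. The point lies in $\mathcal H$ rather than in its conjugate because $-b\notin\operatorname{cl}\mathcal C_a$.

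*Step 3: the space $\mathcal D=\{x:F(0;x)=\partial_zF(0;x)=0\}$ contains no inward vector.* Suppose that $\delta\in\mathcal D$ is inward. If $\partial_z^2F(0;\delta)=0$, then $x_*+s\delta$ is triple, contrary to (2.5). Otherwise use (a) to choose $\delta_0,\delta_1$ such that $F(\cdot\,;\delta_j)$ vanishes at $0$ to order exactly $j$. Apply Theorem 2.2 with $k=2$ to $F(z;x_*+\xi_0\delta_0+\xi_1\delta_1+\xi_2\delta)$. After reparametrization it gives triple points $x_*+s\delta+o(s)$, again contrary to (2.5).

*Step 4: a real plane in $\mathcal D$.* The real subspace $\mathcal P=\operatorname{Im}\mathcal D$ contains $a$, $b$ and all real vectors of $\mathcal D$. By Step 3 it misses $\pm\mathcal C_a$. So the form is negative semidefinite on $\mathcal P\cap a^\perp$, and $\dim\mathcal P\le5$.

Since $\mathcal D$ has real dimension $8$, its real vectors form a space of dimension at least three. Hence $\mathcal D\cap a^\perp$ contains a two-dimensional space $\mathcal E$ of real vectors. By semidefiniteness, every $e\in\mathcal E$ satisfies $\langle e,e\rangle\le0$ and $\langle e,b\rangle=0$.

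*Step 5: the contradiction.* Consider the real linear map $\mathcal E\to\mathbb C$, $e\mapsto\frac12\partial_z^2F(0;e)$.

Suppose first that it annihilates some $e\ne0$. Then $x_*+se$ is triple for all real $s$. The vector $b$ remains isotropic and orthogonal to $a+se$. By continuity $b\in\operatorname{cl}\mathcal C_{a+se}$, and so $x_*+se\in\operatorname{cl}\mathcal H$, as long as

$$\langle x_*+se,x_*+se\rangle=1+s^2\langle e,e\rangle$$

is positive. If $\langle e,e\rangle<0$, we reach a nonzero triple point of $\operatorname{cl}\mathcal H$ with $\langle x,x\rangle=0$. If $\langle e,e\rangle=0$, then $e=\lim_{s\to\infty}(x_*+se)/s$ is such a point. Both are impossible.

The map is therefore bijective. Let $\xi_2\mapsto e(\xi_2)$ be its inverse. By (b), the imaginary parts of the vectors in the hyperplane $F(0;\cdot)=0$ exhaust all real vectors. So this hyperplane contains an inward vector $\delta_1$, and $\partial_zF(0;\delta_1)\ne0$ by Step 3. Choose $\delta_0$ with $F(0;\delta_0)\ne0$, and apply Theorem 2.2 with $k=1$ to $F(z;x_*+\xi_0\delta_0+\xi_1\delta_1+e(\xi_2))$. It gives triple points $x_*+e+s\delta_1+o(s)$ with $e\to0$ in $\mathcal E$. This contradicts (2.5). □

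*Proof of Theorem 2.3* Choose a subspace $\mathcal K\subset\ker(E_1-E_2)$ of dimension $n-2$ and a plane $\mathcal L\supset\operatorname{Range}(E_1-E_2)$. In the indefinite space of Sect. 2.2 let $\mathcal S_0$ be the graph of $E_1$ over $\mathcal K$. The subspaces

$$\mathcal S_0\ \subset\ \mathcal S_0+(0\oplus\mathcal L)\ \subset\ \operatorname{gr}E_1+(0\oplus\mathcal L)$$

have signatures $(n-2,0)$, $(n-2,2)$ and $(n,2)$. Extend an orthonormal basis of the first to one of the second by negative vectors $h_1,h_2$, and then to one of the third by positive vectors $g_1,g_2$.

For $K\in\mathbb C^{2\times2}$ let the columns of $\begin{bmatrix}X(K)\\Y(K)\end{bmatrix}$ be the basis of $\mathcal S_0$ followed by the vectors $g_j+\sum_iK_{ij}h_i$. The upper halves of $h_1,h_2$ lie in $\mathcal K$, so $\det X(K)$ is a constant. It is nonzero because the columns span a positive subspace when $K=0$. The matrices $E(K)=Y(K)X(K)^{-1}$ satisfy

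$$X(K')^*\big(I-E(K')^*E(K)\big)X(K)=I_{n-2}\oplus(I_2-K'^*K).\tag{2.6}$$

Thus $\|E(K)\|<1$ if and only if $\|K\|<1$. The graphs of $E_1$ and $E_2$ are positive and lie between the first and third subspaces, so $E_j=E(K_j)$ with $\|K_j\|<1$.

Expanding $\det((zI-A)X(K)-Y(K))$ in its last two columns gives $\chi_{A+E(K)}=F(\cdot\,;x(K))$ with $F$ linear in $x$. The leading coefficient of $F$ is $x_0$, because the vectors $x(K)$ span $\mathbb C^6$. So Theorem 2.9 applies, and it suffices to show that $x=x(K_1)+\tau x(K_2)$ lies in $\mathcal H$.

By (2.6), $\tau\det(I-K_1^*K_2)>0$. Therefore

$$\langle x,\bar x\rangle>2|\tau|\,|\det(I-K_1^*K_2)|\ge2|\tau|\,|\det(K_1-K_2)|=|\langle x,x\rangle| .$$

The middle inequality follows by taking determinants in Hua's identity [5],

$$(I-K_2^*K_1)(I-K_1^*K_1)^{-1}(I-K_1^*K_2)=I-K_2^*K_2+(K_1-K_2)^*(I-K_1K_1^*)^{-1}(K_1-K_2).$$

The estimate persists as $\tau$ shrinks radially to $0$. Hence $x$ lies in $\mathcal H$ and not in its conjugate. □

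### 2.5 Comparison with the earlier characterizations

- For $r=3$ the formula of [11] is a minimax of a singular value of a $3n\times3n$ matrix over eight real variables. Theorem 2.8 uses Malyshev's $2n\times2n$ matrix and three real variables.
- Theorem 2.8 makes no assumption on the multiplicity of the singular value or on the independence of the blocks of its singular vectors.
- Theorem 2.8(iii) does assume $\sigma_n(A-\lambda_*I)<W_3(A)$. This holds for almost all $A$ by Theorem 3.4, but not for all. For $A=\operatorname{diag}(1,0,0)$ we have $W_3(A)=1/2$, attained by $I/2$, and the two components of $\Lambda_{1/2}(A)$ meet at $\lambda_*=1/2$.

## 3 Coalescence

**Definition 3.1** An open set $\Omega\subset\mathbb C$ is *pinched* at $\lambda_0$ if, for every sufficiently small open disc $D$ centered at $\lambda_0$, at least two components of $\Omega\cap D$ have $\lambda_0$ in their closures.

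### 3.1 From a pinch to a triple eigenvalue

**Theorem 3.2** *If $\Lambda_{\epsilon,2}(A)$ is pinched at a point $\lambda_0\in\Lambda_\epsilon(A)$, then $W_3(A,\lambda_0)=\epsilon$.*

*Proof* Since $\lambda_0$ is a boundary point, $W_2(A,\lambda_0)=\epsilon$. So Theorem 2.7 applies at and near $\lambda_0$. By Theorem 2.6(i) it suffices to find a balanced pair at $\lambda_0$ with $\mu=0$.

Suppose there is none. The discs of Theorem 2.6(ii) have $\lambda_0$ on their boundaries and vary continuously over a connected set of pairs. Their intersections with $D$ therefore lie in one component $\Omega_0$ of $\Lambda_{\epsilon,2}(A)\cap D$.

Let $\lambda_k\to\lambda_0$ within $\Lambda_{\epsilon,2}(A)$. The maximizers $\gamma_k$ are bounded, because $f(\lambda,\gamma)\le\|A-\lambda I\|^2/\gamma$, as the test vectors $(x,-Tx/\gamma)$ show. Along a subsequence, balanced pairs at $\lambda_k$ converge to a balanced pair at $\lambda_0$, and so do their discs. The disc at $\lambda_k$ lies in $\Lambda_{\epsilon,2}(A)$, has $\lambda_k$ on its boundary, and eventually meets $\Omega_0$. Hence $\lambda_k\in\Omega_0$. So $\Omega_0$ is the only component with $\lambda_0$ in its closure, a contradiction. □

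### 3.2 From a nearest matrix to a pinch

We need the derivatives of $\chi_B$. Suppose that $0$ is an eigenvalue of $B$ with a single Jordan block of size $m\ge3$. Let $J$ be its nilpotent part, with $J^0$ read as the spectral projector. The Laurent expansion of the resolvent gives

$$\operatorname{adj}(zI-B)=z^{-m}\chi_B(z)\sum_{i<m}z^iJ^{m-1-i}+O(z^m).$$

So for $j=0,1,2$ the coefficient of $z^j$ in $\chi_B$ has derivative

$$\Delta\mapsto\operatorname{tr}(C_j\Delta),\qquad\operatorname{rank}C_j=j+1.\tag{3.1}$$

The $C_j$ are linearly independent, and $C_0$ is a multiple of $xy^*$, where $Bx=0$ and $y^*B=0$.

**Theorem 3.3** *Let $\epsilon=W_3(A)$ and let $\lambda_*$ be a minimizer with $\sigma_n(A-\lambda_*I)<\epsilon$. Suppose that the singular value $f(\lambda_*,\gamma_*)$ is simple, where $\gamma_*$ maximizes $f(\lambda_*,\cdot)$. Then $\Lambda_{\epsilon,2}(A)$ is pinched at $\lambda_*$.*

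*Proof* Take $\lambda_*=0$, and let $\mathcal B$ be the open ball of radius $\epsilon$ about $A$. No matrix in $\mathcal B$ has a triple eigenvalue. By Theorem 2.4, none has a double eigenvalue at $0$.

For $\lambda$ near $0$ the maximizer $\gamma$ is unique and the singular value is simple. So the matrix $B(\lambda)=A-W_2(A,\lambda)UV^+$ of Theorem 2.6 is well defined and continuous. The matrix $B_*=B(0)$ has at $0$ a single Jordan block of size $m\ge3$. From now on $U,V$ refer to $\lambda=0$. The singular values of $B_*-A$ are $\epsilon,\epsilon,0,\dots,0$, whence

$$\|B_*+\Delta-A\|=\epsilon-\min_{\|V\xi\|=1}\operatorname{Re}(\xi^*U^*\Delta V\xi)+O(\|\Delta\|^2).\tag{3.2}$$

Choose $\Delta_0$ with $\operatorname{tr}(C_0\Delta_0)\ne0$ and $\Delta_1$ with $U^*\Delta_1V=I$. Since $u_1^*\Delta_1v_2=0$, we have $\operatorname{tr}(C_0\Delta_1)=0$. Also $\operatorname{tr}(C_1\Delta_1)\ne0$. Otherwise the implicit function theorem would give matrices $B_*+t\Delta_1+o(t)\in\mathcal B$ with a double eigenvalue at $0$.

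*The multiplicity is three.* Suppose that $m\ge4$. Since $C_2$ has rank three, there is $\Delta_2$ with $\Delta_2V=0$ and $\operatorname{tr}(C_2\Delta_2)\ne0$. The characteristic polynomial of $B_*+\sum\xi_j\Delta_j$ has the form required in Theorem 2.2. Indeed, it is divisible by $z^2$ when $\xi_0=\xi_1=0$, and $\xi_1\xi_2$ has weight $2m-3>m$. Take $k=1$. By (3.2), the resulting matrices with a triple eigenvalue lie within $\epsilon-cs^{m-1}+O(s^m)+O(s^{2m-4})$ of $A$, where $c>0$. This is impossible, so $m=3$.

*A first order inequality.* For $B$ near $B_*$ let $z^3+a_2z^2+a_1z+a_0$ be the factor of $\chi_B$ with small roots. Let $w^3+Pw+Q$ be the same cubic in the variable $w=z+a_2/3$. Let $\Phi=(\Phi_1,\Phi_0)$ denote either $(a_1,a_0)$ or $(P,Q)$. Both maps are holomorphic, vanish at $B_*$, have the same surjective derivative there, and have no zero in $\mathcal B$. After multiplying $A$ by a unimodular scalar and $\Delta_1$ by a positive one, we may assume that $d\Phi(\Delta_1)=(1,0)$. We claim that

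$$B_k\in\mathcal B,\quad B_k\to B_*,\quad\Phi_0(B_k)=o(\Phi_1(B_k))\quad\Longrightarrow\quad\operatorname{Re}\Phi_1(B_k)\ge-o(|\Phi_1(B_k)|).\tag{3.3}$$

If not, then along a subsequence $\Phi(B_k)=-t_k((\omega,0)+o(1))$ with $t_k\downarrow0$ and $\operatorname{Re}\omega>0$. Solving for corrections along $\Delta_0$ and $\Delta_1$ gives zeros of $\Phi$ of the form $B_k+t_k(\omega\Delta_1+o(1))$. By (3.2), $B_*+t\omega\Delta_1\in\mathcal B$ for a fixed small $t>0$. As $\mathcal B$ is open and convex, these zeros eventually lie in $\mathcal B$. This contradiction proves (3.3).

*The two sides.* Let $\lambda\in\Lambda_{\epsilon,2}(A)$ be close to $0$. Then $B(\lambda)\in\mathcal B$ has the small eigenvalues $\lambda,\lambda,\lambda-s$, where $s=s(\lambda)\ne0$ is continuous. For this matrix

$$(P,Q)=\big(-s^2/3,\ 2s^3/27\big),\qquad(a_1,a_0)=\big(\lambda(3\lambda-2s),\ -\lambda^2(\lambda-s)\big).$$

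Applying (3.3) to $(P,Q)$ gives $|\operatorname{Im}s|\ge|s|/2$ near $0$. So the sign of $\operatorname{Im}s$ is constant on each component of $\Lambda_{\epsilon,2}(A)\cap D$ when $D$ is small.

For small real $t\neq0$ there is a matrix $B_*+\frac{t^2}3\Delta_1+O(t^3)\in\mathcal B$, continuous in $t$, with $(P,Q)=(t^2/3,-2it^3/27)$. Its double eigenvalue is $\lambda(t)=it/3+O(t^2)$. The ranges $t>0$ and $t<0$ thus give two arcs in $\Lambda_{\epsilon,2}(A)$ that end at $0$.

Suppose that $s=s(\lambda(t))$ satisfied $t\operatorname{Im}s<0$ along a sequence $t\to0$. With $\rho=|t|(|t|+|s|)$, the matrices $B(\lambda(t))$ would have

$$\operatorname{Re}a_1\le-\rho/3+o(\rho),\qquad a_1=O(\rho),\qquad a_0=o(\rho),$$

contrary to (3.3). So $\operatorname{Im}s$ has opposite signs on the two arcs, and they lie in different components. □

### 3.3 Generic matrices

We use standard facts about semialgebraic sets [3]. A semialgebraic set with empty interior has a closure of measure zero. A semialgebraic family of nonempty sets over an open set has a selection that is smooth on some smaller open set.

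**Theorem 3.4** *There is a closed semialgebraic set $\mathcal Z\subset\mathbb C^{n\times n}$ of measure zero such that, for $A\notin\mathcal Z$, every minimizer satisfies the assumptions of Theorem 3.3.*

*Proof* The matrices for which the assertion fails form a semialgebraic set, so it suffices to show that this set has empty interior. We may discard the proper algebraic subset on which $W_3=0$.

*The strict inequality.* Suppose that every $A$ in an open set has a minimizer $\lambda$ with $\sigma_n(A-\lambda I)=W_3(A)=:\epsilon$. The proof of Theorem 2.8 gives a nearest matrix $B$ and orthonormal vectors $x,y$ with

$$(A-\lambda I)x=\epsilon y,\qquad y^*(A-\lambda I)=\epsilon x^*,\qquad Bx=\lambda x,\qquad y^*B=\lambda y^*.$$

On a smaller open set all of these depend smoothly on $A$. Differentiating $\epsilon=y^*(A-\lambda I)x$ and using $y^*x=0$ shows that $W_3$ has gradient $G=yx^*$.

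Fix such an $A$ and put $K=B-A+\epsilon yx^*$. Then $Kx=0$, $y^*K=0$ and $\|K\|\le\epsilon$. Let a subscript $t$ denote evaluation at $A+tK$. By the symmetry of the Hessian of $W_3$, the real inner product of $dG_t/dt$ with a unit direction $Z$ equals

$$\operatorname{Re}\big((\partial_Zy_t)^*Kx_t+y_t^*K\,\partial_Zx_t\big)=O(\|Kx_t\|+\|y_t^*K\|)=O(\|G_t-G_0\|).$$

Gronwall's inequality gives $G_t=G_0$. Hence $\epsilon_t$ and $\lambda_t=x_t^*(A+tK)x_t$ are constant too. So $B$ is also nearest to $A+tK$ for small $t>0$. Replacing $A$ by $A+tK$, we may assume that $\|K\|<\epsilon$. We also shift $\lambda$ to $0$.

Every null vector of $B$ attains the norm of $B-A$, so it is a multiple of $x$. Thus (3.1) applies. Put $\Delta_0=yx^*$. By the ranks in (3.1) we can choose $\Delta_1,\Delta_2$ with

$$\Delta_1x=\Delta_2x=0,\qquad y^*\Delta_2=0,\qquad\operatorname{tr}(C_j\Delta_j)\ne0 .$$

The characteristic polynomial of $B+\sum\xi_j\Delta_j$ is divisible by $z$ when $\xi_0=0$, and by $z^2$ when $\xi_0=\xi_1=0$. So Theorem 2.2 applies, and we take $k=0$. The resulting matrices have a triple eigenvalue. Their distance from $A$ is

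$$|\epsilon-\xi_0|+O(|\xi_1|^2)=\epsilon-\alpha_0s^m+O(s^{m+1})<\epsilon,$$

a contradiction. So the strict inequality holds at all minimizers on a dense open set $\mathcal O$.

*Simplicity.* Let $A'\in\mathcal O$, let $B=A'+E$ be a nearest matrix, and put $\epsilon=\|E\|$. We show that $A=A'+tE$ has the required property whenever $t>0$ is small enough that $A\in\mathcal O$.

By the triangle inequality $W_3(A)=(1-t)\epsilon$, and every minimizer $\lambda$ for $A$ is a minimizer for $A'$. Let $\gamma>0$ be the maximizer for $(A',\lambda)$, and abbreviate $\mathcal A(\cdot)=\mathcal A(\cdot,\lambda,\gamma)$. By Theorem 2.4, $\sigma_{2n-1}(\mathcal A(A'))=\epsilon$. Hence $\sigma_{2n-1}(\mathcal A(A))\ge(1-t)\epsilon$, so $\gamma$ is also the maximizer for $(A,\lambda)$ and equality holds. Moreover $\sigma_{2n}(\mathcal A(A))\le\sigma_n(A-\lambda I)<(1-t)\epsilon$.

Suppose that $\sigma_{2n-2}(\mathcal A(A))=(1-t)\epsilon$. Then there is a plane of vectors $v$, orthogonal to the last right singular vector of $\mathcal A(A')$, with $\|\mathcal A(A)v\|\le(1-t)\epsilon\|v\|$. For these vectors

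$$\epsilon\|v\|\le\|\mathcal A(A')v\|\le\|\mathcal A(A)v\|+t\|(I_2\otimes E)v\|\le\epsilon\|v\| .$$

Equality shows that they are singular vectors of $\mathcal A(A')$ for $\epsilon$, and that $\mathcal A(B)v=0$. So $v_2\in\ker(B-\lambda I)$, a space of dimension at most one by Theorem 2.7(i). Some nonzero $v$ in the plane then has $v_2=0$, which (2.2) forbids. □

**Corollary 3.5** *For every $A\notin\mathcal Z$,*

$$W_3(A)=\beta(A)=\min\{\epsilon>0:\Lambda_{\epsilon,2}(A)\text{ is pinched at a point of }\Lambda_\epsilon(A)\}.$$

*At this level the pinch points in $\Lambda_\epsilon(A)$ are exactly the triple eigenvalues of the nearest matrices. For every $A$, whether in $\mathcal Z$ or not, $W_3(A)$ is attained by a perturbation of rank at most two.*

*Proof* The first two assertions combine Theorems 2.8 and 3.2–3.4. The last follows from Theorem 2.8(iii) by approximating $A$ from outside $\mathcal Z$. □

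## 4 Counterexamples

Both constructions use a diagonal scaling. Let $S=\operatorname{diag}(M^{d_1},\dots,M^{d_n})$ and $A=S^{-1}HS$. Then $A+E$ is similar to $H+(M^{d_i-d_j}E_{ij})$. For large $M$ only a few entries of a small perturbation $E$ have any effect.

### 4.1 A component can coalesce with itself

**Theorem 4.1** *There is $A\in\mathbb C^{4\times4}$ such that, for $\epsilon=W_3(A)$, every minimizer lies in $\Lambda_\epsilon(A)$ and in the closure of at most one component of $\Lambda_{\epsilon,2}(A)$.*

*Proof* Let $c=17/4$ and, for $k\in\mathbb C^2$ and a small $\delta>0$,

$$p(z;k)=(z-1)^3+(c+k_1)z^2+\delta^{-1}k_2(z+1).$$

Let $w_j(\lambda)$ be the least $\|k\|$ for which $\lambda$ is a root of multiplicity at least $j$, and put $g(\lambda)=\frac14+2\lambda+2/\lambda$. Solving linear equations gives $w_2(0)=\infty$ and

$$w_2(\lambda)^2=|g(\lambda)|^2+\delta^2|\lambda-1|^4\qquad(\lambda\ne0,-2).$$

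Triple roots occur only at $1$ and $-2$, with $w_3(1)=c$ and $w_3(-2)\ge19/4$.

The compact set $Y=\{|g|\le c\}$ contains $1$ and omits $0$ and $-2$. The left half of the unit circle contains $-1$ and both zeros of $g$, and $|g|\le15/4$ on it. So it has a compact connected neighborhood $L$, omitting $0$, $1$ and $-2$, on which $w_2\le4$ for all small $\delta$. On $Y\setminus\operatorname{int}L$ the function $w_2$ is bounded below by a positive constant, while $w_1=O(\delta)$. Fix $\delta$ so that $w_1<w_2$ there.

For $\eta>0$ the companion matrix of $z^4+\eta^{-1}p(z;k)$ has the form $H_0+(k_1b_1+k_2b_2)e_1^T$, where $b_1,b_2$ are independent and have zero first entries. A fixed similarity turns it into $H+(k_1e_2+k_2e_3)e_1^T$. Put $A=S^{-1}HS$ with $d=(0,2,2,1)$. For $\|E\|=O(M^{-2})$ we have, coefficientwise,

$$\eta\chi_{A+E}=\eta z^4+p(z;M^2E_{21},M^2E_{31})+O_\eta(M^{-1}).$$

The error term is absent if $E$ has no other nonzero entries. Let $\eta\to0$, with $M\to\infty$ so fast that the error term tends to zero. The functions $\tilde w_j=M^2W_j(A,\cdot)$ then have two properties.

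- If $\lambda_M\to\lambda$, then $\liminf\tilde w_j(\lambda_M)\ge w_j(\lambda)$. The sublevel sets of $\tilde w_2$ stay bounded, since only one root escapes to infinity.
- The solutions of the nonsingular systems above persist. So $\tilde w_1\to w_1$ locally uniformly, and $\tilde w_2\to w_2$ locally uniformly off $\{0,-2\}$. The triple root at $1$ persists by the implicit function theorem, so $\min\tilde w_3\le c+o(1)$.

Hence $M^2\epsilon\to c$ and the minimizers tend to $1$. They eventually lie in $\Lambda_\epsilon(A)$, because $w_1(1)<c$. The set $\Lambda_{\epsilon,2}(A)$ eventually contains $L$, and it lies within $o(1)$ of $Y\cup\{-2\}$.

Each component of $\Lambda_{\epsilon,2}(A)$ contains a local minimizer of $W_2(A,\cdot)$. At such a point $W_1=W_2$, since otherwise Theorems 2.6 and 2.7 would give either a descent direction or a triple eigenvalue at distance less than $\epsilon$. By the choice of $\delta$, these points accumulate only in $\operatorname{int}L$ or at $-2$. A component with a minimizer of $W_3(A,\cdot)$ in its closure stays close to $Y$. It therefore meets $L$, and so it is the component containing $L$. □

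### 4.2 Failure for $r\ge4$

**Theorem 4.2** *For every $r\ge4$ and $\theta\in(0,1)$ there is a matrix $A$ of order $r+1$ such that*

$$W_{r-1}(A,\lambda_*)<\theta\,W_r(A)$$

*at every global minimizer $\lambda_*$ of $W_r(A,\cdot)$. In particular, for $\epsilon=W_r(A)$ the point $\lambda_*$ is interior to all the sets $\Lambda_{\epsilon,j}(A)$ with $j<r$.*

*Proof* Let $n=r+1$, and let $k$ be purely imaginary with large modulus. Let $H(s,t,p)$ have ones on the superdiagonal, the entries $H_{44}=1$ and $H_{54}=t$, the first column

$$\Big(-1,\ s,\ k,\ k+\tfrac{1-k^2}4,\ p_5,\dots,p_n\Big)^T,$$

and zeros elsewhere. Its characteristic polynomial is

$$z^n-(1+s+t)z^{n-2}+(s-t-k)z^{n-3}+\Big(st-\tfrac{1-k^2}4\Big)z^{n-4}+ktz^{n-5}-\sum_{i=5}^np_iz^{n-i}.\tag{4.1}$$

Put $s_0=(1+k)/2$, $t_0=(1-k)/2$, $p^0=(kt_0,0,\dots,0)$ and $H_0=H(s_0,t_0,p^0)$. Then $\chi_{H_0}=z^{r-1}(z^2-2)$. On the other hand $H(s_0-1,t_0-1,p)$ is nilpotent for a suitable $p$.

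We claim that if $|s-s_0|\le1$, $|t-t_0|\le1$ and $H(s,t,p)$ has an $r$-fold eigenvalue $\lambda$, then $\lambda=0$ and $s-s_0=t-t_0=-1$.

Indeed, (4.1) must equal $(z-\lambda)^r(z+r\lambda)$. With $b_j=(j-1)\binom nj$ this gives

$$s+t=b_2\lambda^2-1,\qquad s-t=k+b_3\lambda^3,\qquad4st=1-k^2-4b_4\lambda^4 .$$

The first equation yields $|b_2\lambda^2-2|\le2$. So $\lambda$ is bounded independently of $k$, and $\operatorname{Re}\lambda^2\ge0$. Eliminating $s$ and $t$ gives

$$\lambda^2\big(2b_2+2kb_3\lambda-(b_2^2+4b_4)\lambda^2+b_3^2\lambda^4\big)=0 .$$

A nonzero bounded solution has $\lambda=-\frac{b_2}{kb_3}(1+O(k^{-2}))$. Then $\operatorname{Re}\lambda^2<0$ for large imaginary $k$, which is excluded. This proves the claim, and we fix such a $k$.

Let $A=S^{-1}H_0S$ with $d=(0,4,3,2,6,5,\dots,5)$. The exponent $d_i-d_j$ equals $4$ at the positions of $s$ and $t$, exceeds $4$ at the positions of the $p_i$, and is at most $3$ elsewhere. The nilpotent matrix above gives $M^4W_r(A)\le1+o(1)$ as $M\to\infty$.

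Let $E$ be optimal, put $B=H_0+SES^{-1}$, and write $\chi_B=(z-\lambda_*)^r(z-\nu)$. Since $\|A\|=O(M^4)$,

$$\operatorname{tr}B=o(1),\qquad\operatorname{tr}B^2=\operatorname{tr}H_0^2+2\operatorname{tr}(AE)+\operatorname{tr}E^2=O(1).$$

So $\lambda_*$, $\nu$ and $\chi_B$ stay bounded. Along a subsequence the last $n-1$ columns of $B$ converge to those of some $H(\cdot,t,\cdot)$. The polynomial $\chi_B$ is an affine function of the first column, and its linear part tends to an invertible triangular map. Hence the first column is bounded as well.

Every limit point of $B$ is therefore a matrix $H(s,t,p)$ as in the claim. It follows that $\lambda_*\to0$ and $M^4W_r(A)\to1$.

Finally, the map from $(s,t,p)$ to the $r-1$ lowest coefficients of (4.1) has Jacobian determinant $\pm(s_0+t_0)=\pm1$ at $(s_0,t_0,p^0)$. So every small $\lambda$ is an $(r-1)$-fold eigenvalue of some $H(s,t,p)$ within $O(|\lambda|)$ of $H_0$. Thus $M^4W_{r-1}(A,\lambda_*)=O(|\lambda_*|)\to0$, and a large $M$ gives the result. □

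## 5 Conclusion

At the triple eigenvalue of a nearest matrix, multiplicity three costs no more than multiplicity two. For almost every matrix this makes $W_3(A)$ a stationary value of Malyshev's function and the first level at which $\Lambda_{\epsilon,2}(A)$ is pinched inside $\Lambda_\epsilon(A)$. Mengi's conjecture thus holds for $r=3$ and almost every matrix when coalescence is understood locally. It is false for $r=3$ if two distinct components are required, and false in either sense for every $r\ge4$.

For the exceptional matrices we proved that each minimizer gives a stationary point, but not that a pseudospectrum is pinched there. We have also not addressed how to compute the lowest stationary value efficiently.

## References

1. Alam, R., Bora, S.: On sensitivity of eigenvalues and eigendecompositions of matrices. Linear Algebra Appl. **396**, 273–301 (2005)
2. Alam, R., Bora, S., Byers, R., Overton, M.L.: Characterization and construction of the nearest defective matrix via coalescence of pseudospectral components. Linear Algebra Appl. **435**, 494–513 (2011)
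3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Gracia, J.-M.: Multiplicities of the structured pseudoeigenvalues. arXiv:0907.1980 (2009)
5. Hua, L.-K.: Inequalities involving determinants. Acta Math. Sinica **5**, 463–470 (1955)
6. Ikramov, Kh.D., Nazari, A.M.: On the distance to the closest matrix with triple zero eigenvalue. Math. Notes **73**, 511–520 (2003)
7. Lalhriatpuia, H., Saha, T., Sharma, P.: Nearest structured matrix having an eigenvalue with prescribed lower bounds of algebraic and geometric multiplicities. arXiv:2609.08351 (2026)
8. Lippert, R.A.: Fixing multiple eigenvalues by a minimal perturbation. Linear Algebra Appl. **432**, 1785–1817 (2010)
9. Mailybaev, A.A.: Computation of multiple eigenvalues and generalized eigenvectors for matrices dependent on parameters. Numer. Linear Algebra Appl. **13**, 419–436 (2006)
10. Malyshev, A.N.: A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. Numer. Math. **83**, 443–454 (1999)
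11. Mengi, E.: Locating a nearest matrix with an eigenvalue of prespecified algebraic multiplicity. Numer. Math. **118**, 109–135 (2011)
12. Noferini, V., Poloni, F.: Matrix nearness problems revisited. arXiv:2610.40313 (2026)
13. Parrott, S.: On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. J. Funct. Anal. **30**, 311–328 (1978)
14. Qiu, L., Bernhardsson, B., Rantzer, A., Davison, E.J., Young, P.M., Doyle, J.C.: A formula for computation of the real stability radius. Automatica **31**, 879–890 (1995)
15. Wilkinson, J.H.: The Algebraic Eigenvalue Problem. Clarendon Press, Oxford (1965)
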